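# Realizability-Only RL for Hypercontractive Dynamics: Minimax Rates and Dimension-Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning in discounted Markov decision processes when the only assumption on the function class $\mathcal F$ is that it contains $Q^*$. Ordinary concentrability does not suffice for this problem. The standard sufficient condition, a uniform bound on the transition densities, fails or costs a factor exponential in the dimension even for simple stable systems. We show that it is enough for the transition operator to be bounded from $L^p$ to $L^q$ of the data distribution for some $q>p>1$. If its norm is $C^{1/p-1/q}$, the initial law is covered accordingly, and $H$ is the effective horizon, then the minimax number of transitions needed for an $\varepsilon$-optimal policy is of order
$$
C\,H^p\,(H^2/\varepsilon)^{\max\{p,2\}}\log(|\mathcal F|/\delta),
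$$
with constants that depend only on $p$ and $q$. We then treat a single trajectory of an arbitrary exploratory behavior policy. For bounded perturbations of hypercontractive chains, including contractive nonlinear systems with Gaussian noise, we obtain the rate $n^{-1/2}$ up to a logarithm. The constants do not depend on the state dimension, and no mixing assumption is placed on the behavior process.

## 1 Introduction

We study reinforcement learning (RL) from logged data in large or continuous state spaces. The learner holds a class $\mathcal F$ of candidate action-value functions, for example the outputs of several training runs, and knows only that one of them is the optimal function $Q^*$. In supervised learning, this kind of *realizability* gives a sample complexity proportional to $\log|\mathcal F|$. In RL it does not, even if the data distribution $\mu$ dominates the occupancy measure of every policy (Foster et al., 2022).

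Xie and Jiang (2021) showed that realizability does suffice under *pushforward concentrability*, which requires every next-state distribution to be dominated by a fixed multiple of $\mu$. They identified this requirement as a limitation and left its relaxation open. In high dimension the limitation is severe. The pushforward coefficient of $S'=S/2+N(0,I_d)$ is infinite. For $d$ bits that flip independently with probability $1/4$, it is at least $(3/2)^d$. This raises the question of whether realizability alone can ever be enough when every coordinate of a high-dimensional state retains some memory.

We answer this question using a property that both examples have uniformly in $d$. Their transition operators are *hypercontractive*: they map $L^p$ into $L^q$ for some $q>p$.

To see why this helps, compare two candidates $f$ and $g$. Where $f-g$ is maximal, their Bellman residuals differ by at least $(1-\gamma)\max(f-g)$, so they cannot both be nearly correct there. A maximizer cannot be sampled. We therefore replace it by the reweighting of the data that maximizes the mean of $f-g$ under a norm constraint on the weights. Hypercontractivity ensures that one transition from such a reweighting produces a more diffuse distribution, under which the mean of $f-g$ cannot be larger. The maximum principle thus survives.

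Our contributions are as follows.

- In Section 3, we give a tournament that compares candidates using these weights.
- In Section 4, we bound its error under hypercontractive coverage, allowing misspecification in $L^p$.
- In Section 5, we prove a lower bound that matches in $C$, $H$, $\varepsilon$, $|\mathcal F|$ and $\delta$ simultaneously. The dependence on horizon and accuracy is $H^{4+p}/\varepsilon^2$ for $p\le2$ and $H^{3p}/\varepsilon^p$ for $p\ge2$.
- In Sections 6 and 7, we obtain dimension-free guarantees from one trajectory, for systems whose pushforward coefficient is infinite or exponentially large.

### 1.1 Related work

Classical analyses of batch RL assume more than realizability. They require closure under Bellman backups (Munos and Szepesvári, 2008; Chen and Jiang, 2019), an averaging architecture (Gordon, 1995), or a second class that models density ratios (Xie and Jiang, 2020).

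The closest work is the batch value-function tournament of Xie and Jiang (2021), from which we take the reduction to pairwise comparisons. Under the pushforward condition of Munos (2003), it needs $\tilde O(C^2H^{12}\varepsilon^{-4}\log|\mathcal F|)$ samples in our normalization. Jia et al. (2024) analyze policy evaluation through an aggregated coefficient that depends on $\mathcal F$ and can be exponential in the horizon. Liu et al. (2025), Li and Jiang (2026), and van der Laan et al. (2026) develop tournaments and sample reweightings for evaluating a fixed policy. Horizon dependence under function approximation is also studied in arXiv:2612.22753.

Our weights solve the optimization problem behind higher-moment risk measures (Krokhmal, 2007). Duchi and Namkoong (2021) found the exponent $1/\max\{p,2\}$ for estimating such functionals. Our quadratic correction plays the role of the total-variance argument of Azar et al. (2013), and our lower bound uses hidden state types as in Foster et al. (2022).

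Hypercontractivity goes back to Bonami (1970), Nelson (1973) and Gross (1975), and its reverse form to Borell (1982). Related estimates along the heat flow appear in Vempala and Wibisono (2019), Chourasia et al. (2021), and Klartag and Ordentlich (2024). Ziemann and Tu (2022) use the same word for a different condition, a moment equivalence on the function class. Bray (2022) showed, in the context of dynamic programming, how restrictive bounded transition densities are in high dimension.

Unlike the guarantees above, ours concern policy optimization with an arbitrary realizable class, under a condition that neither involves the class nor bounds the transition densities.

## 2 Notations and Assumptions

Let $\mathbb S$ be a standard Borel state space, $\mathbb A$ a finite action set, and $\mathbb Z=\mathbb S\times\mathbb A$. Given $z\in\mathbb Z$, the environment draws a pair $(R,S')\in[0,1]\times\mathbb S$, and $P(\cdot|z)$ denotes the law of $S'$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Let $J(\pi)$ be the discounted return of $\pi$ from the initial law $d_0$, and let $J^*$ be the optimal return.

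We write $\nu[h]=\int h\,d\nu$ and $Ph(z)=\int h(s')P(ds'|z)$. For $h:\mathbb Z\to\mathbb R$, put
$$
\bar h(s)=\max_{a\in\mathbb A}h(s,a).
$$
Thus $Q^*(z)=E[R+\gamma\bar Q^*(S')\mid z]$. The class $\mathcal F$ is a finite set of measurable functions $\mathbb Z\to[0,H]$. Throughout, $1<p<q\le\infty$, and $u'=u/(u-1)$ is the exponent conjugate to $u$. The letter $c$ denotes constants that depend only on $(p,q)$.

### 2.1 Hypercontractive Coverage

**Assumption 1.** The law $\mu$ on $\mathbb Z$ satisfies, for every bounded measurable $h\ge0$,
$$
\|P\bar h\|_{L^q(\mu)}\le C^{1/p-1/q}\|h\|_{L^p(\mu)},\qquad d_0[\bar h]\le C^{1/p}\|h\|_{L^p(\mu)}.
$$

Equivalently, both inequalities hold with constant one for the measure $C\mu$. Taking $h=1$ shows that $C\ge1$.

Pushforward concentrability with constant $C$ gives $P\bar h\le C\mu[h]$ and $d_0[\bar h]\le C\mu[h]$. By Jensen's inequality, it implies Assumption 1 with $q=\infty$ and every $p>1$. In the other direction, Assumption 1 implies an $L^{p'}$ form of ordinary concentrability.

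**Lemma 1.** *Under Assumption 1, $E^\pi[\bar h(S_t)]\le\|h\|_{L^p(C\mu)}$ for every policy $\pi$, every $t\ge0$, and every bounded $h\ge0$.*

*Proof.* The case $t=0$ is assumed. Suppose the claim holds at time $t$, and let $v=P\bar h$. If $q<\infty$, then
$$
E^\pi[\bar h(S_{t+1})]=E^\pi[v(Z_t)]\le\big(E^\pi[v(Z_t)^{q/p}]\big)^{p/q}\le\|v\|_{L^q(C\mu)}\le\|h\|_{L^p(C\mu)}.
$$
If $q=\infty$, the induction hypothesis makes the law of $Z_t$ absolutely continuous with respect to $\mu$, so $E^\pi[v(Z_t)]\le\|v\|_{L^\infty(\mu)}$. ∎

### 2.2 Data

The data are $(Z_i,R_i,S_i')_{i\le n}$, with $Z_i=(S_i,A_i)$. We treat two cases together.

- **Case (i).** The transitions are i.i.d. with $Z_i\sim\mu$. Put $K=1$.
- **Case (ii).** The data form one trajectory, so $S_i'=S_{i+1}$, and actions may depend on the history. Here we take $p<2$ and require the values of all $f\in\mathcal F$ to be multiples of $1/n$. Put $K=(n+1)(nH+1)^2$.

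**Definition 1.** A set $\mathcal M$ of laws on $\mathbb Z$ is a *sampling family* if, for every measurable $h:\mathbb Z\to[0,1]$ and $x>0$, each of
$$
\sum_{i\le n}h(Z_i)\le2n\sup_{\nu\in\mathcal M}\nu[h]+x,\qquad
\sum_{i\le n}h(Z_i)\ge\frac n2\inf_{\nu\in\mathcal M}\nu[h]-x \tag{2.1}
$$
holds with probability at least $1-e^{-x}$. It is *$(p,q,C)$-hypercontractive* if, for all $\nu,\tilde\nu\in\mathcal M$ and bounded $h\ge0$,
$$
\max\big\{\|P\bar h\|_{L^q(C\nu)},\ d_0[\bar h]\big\}\le\|h\|_{L^p(C\tilde\nu)}. \tag{2.2}
$$

In case (i), Assumption 1 makes $\{\mu\}$ such a family. Indeed, (2.1) follows from Chernoff's method and the inequalities $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

## 3 Algorithm and Weight Representation

Fix $\delta\in(0,1)$. Let $b=24\cdot48^{p/(q-p)}$, with $b=24$ if $q=\infty$, and set
$$
L=\log\frac{9K|\mathcal F|^2}{\delta},\qquad k=\frac{n}{b^pC},\qquad \eta=\Big(\frac Lk\Big)^{1/p},\qquad \ell=\min\big\{1,(H\eta)^{\min\{p/2,1\}}\big\}.
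$$

### 3.1 The Weights

Let
$$
\mathcal W=\Big\{w\in[0,\infty)^n:\ \sum_iw_i\le1,\ \|w\|_{p'}\le k^{-1/p}\Big\},\qquad
\|h\|_n=\Big(\frac1k\sum_i|h(Z_i)|^p\Big)^{1/p}.
$$
Lagrangian duality for the constraint $\sum_iw_i\le1$ gives, for every $\varphi:\mathbb Z\to\mathbb R$,
$$
\Gamma_n(\varphi):=\max_{w\in\mathcal W}\sum_iw_i\varphi(Z_i)=\min_{t\ge0}\big\{t+\|(\varphi-t)_+\|_n\big\}. \tag{3.1}
$$
Let $w(\varphi)$ be the maximizer of least Euclidean norm. It is unique, so it gives equal weight to equal values of $\varphi(Z_i)$. By exchanging two coordinates, we see that $w_i(\varphi)$ is a nondecreasing function of $\varphi(Z_i)$.

### 3.2 The Tournament

Put $\lambda=\ell/(2H)$ and $\psi_\pm(y)=y\pm\lambda y^2$. Both maps are nondecreasing and $2$-Lipschitz on $[0,H]$. Define
$$
\varphi_{f,g}=\psi_+(f)-\psi_-(g),\qquad
\xi_f^\pm(z,r,s')=\pm\big[\psi_\pm(f(z))-\psi_\pm(r+\gamma\bar f(s'))\big].
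$$
Note that $f-g\le\varphi_{f,g}\le2H$. Write $\xi^\pm_{f,i}=\xi_f^\pm(Z_i,R_i,S_i')$.

**Algorithm 1.**

1. For each ordered pair $(f,g)\in\mathcal F^2$, compute $w^{f,g}=w(\varphi_{f,g})$.
2. Give each $f\in\mathcal F$ the score
$$
\mathcal E(f)=\max_{g\in\mathcal F}\ \max\Big\{\sum_iw_i^{f,g}\xi^+_{f,i},\ \sum_iw_i^{g,f}\xi^-_{f,i}\Big\}.
$$
3. Choose $\hat f\in\arg\min_f\mathcal E(f)$, and return its greedy policy $\hat\pi$.

The algorithm needs $p$, $q$ and an upper bound $C$, but no other knowledge of $\mu$ or $P$. By (3.1), each comparison is a one-dimensional convex problem. Like the tournament of Xie and Jiang, it enumerates pairs of candidates, so it is computationally practical only for classes of moderate size.

## 4 Error Bound

**Theorem 1.** *In either data case, let $\mathcal M$ be a $(p,q,C)$-hypercontractive sampling family, and put*
$$
\varepsilon_{\mathcal F}=\min_{f\in\mathcal F}\sup_{\nu\in\mathcal M}\|f-Q^*\|_{L^p(\nu)}.
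$$
*With probability at least $1-\delta$,*
$$
J^*-J(\hat\pi)\le cH^2\left[\Big(\frac{CH^pL}{n}\Big)^{1/\max\{p,2\}}+C^{1/p}\varepsilon_{\mathcal F}\right].
$$
*In particular, suppose the data are i.i.d., Assumption 1 holds, and $Q^*\in\mathcal F$. Then $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$ once*
$$
n\ge c\,C H^p(H^2/\varepsilon)^{\max\{p,2\}}\log(2|\mathcal F|/\delta).
$$

An infinite class can be replaced by a finite cover, whose radius enters through $\varepsilon_{\mathcal F}$.

The proof uses the following concentration bound, which we prove in Appendix A.

**Proposition 4.1 (Weighted noise).** *Fix $f,g\in\mathcal F$. Suppose that $|X(z,r,s')|\le B$ and $E[e^{\kappa X/B}\mid z]\le1$ for all $z$, where $\kappa\in(0,1]$. With probability at least $1-Ke^{-L}$,*
$$
\sum_iw_i^{f,g}X(Z_i,R_i,S_i')\le cB\eta\,\kappa^{-(2/p-1)_+}.
$$

*Proof of Theorem 1.* The bound is trivial if $H\eta>1$. We may therefore assume that $H\eta\le\ell\le1$. Define the deterministic functionals
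$$
N(h)=\frac b6\inf_{\nu\in\mathcal M}\|h\|_{L^p(C\nu)},\qquad
\Gamma(\varphi)=\min_{t\ge0}\big\{t+N((\varphi-t)_+)\big\}.
$$
The minimum exists because the expression is Lipschitz in $t$ and at least $t$.

For fixed $h:\mathbb Z\to[0,2H]$, apply (2.1) to $(h/2H)^p$ and take $p$-th roots. Each of the following holds with probability at least $1-e^{-x}$:
$$
\|h\|_n\ge3N(h)-2H(x/k)^{1/p}, \tag{4.1}
$$
$$
\|h\|_n\le2b\sup_{\nu\in\mathcal M}\|h\|_{L^p(C\nu)}+2H(x/k)^{1/p}. \tag{4.2}
$$

Fix a pair $(f,g)$, and abbreviate $\varphi=\varphi_{f,g}$ and $w=w^{f,g}$. We first show that the weights reach the level $\Gamma(\varphi)$ at the current states.

**Lemma 2.** *With probability at least $1-2e^{-L}$, we have $\sum_iw_i\varphi(Z_i)\ge\Gamma(\varphi)-2H\eta$.*

*Proof.* For $j\ge0$, put $e_j=2^{j+1}H\eta$ and $t_j=\Gamma(\varphi)-e_j$. If $t_j\ge0$, the definition of $\Gamma$ gives $N((\varphi-t_j)_+)\ge e_j$. By (4.1) with $x=2^{jp}L$, we have $\|(\varphi-t_j)_+\|_n\ge2e_j$ for all such $j$, except with probability $\sum_je^{-2^{jp}L}\le2e^{-L}$.

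Let $t\ge0$. If $t>t_0$, then $t>\Gamma(\varphi)-2H\eta$. Otherwise $t_{j+1}<t\le t_j$ for some $j$, and
$$
t+\|(\varphi-t)_+\|_n\ge t_{j+1}+2e_j=\Gamma(\varphi).
$$
The claim follows from (3.1). ∎

The next lemma is where hypercontractivity is used.

**Lemma 3.** *Fix $h:\mathbb Z\to[0,2H]$. With probability at least $1-2Ke^{-L}$,*
$$
\sum_iw_i\bar h(S_i')\le N(h)+cH\eta.
$$

*Proof.* Let $v=P\bar h$ and $\tau=N(h)/4$. By (2.2), $\|v\|_{L^q(C\nu)}\le24\tau/b$ for every $\nu\in\mathcal M$. If $q<\infty$ and $\tau>0$, then $(v-\tau)_+^p\le\tau^{p-q}v^q$. Hence, by the choice of $b$,
$$
2b\|(v-\tau)_+\|_{L^p(C\nu)}\le2b\tau(24/b)^{q/p}=\tau.
$$
If $q=\infty$ or $\tau=0$, the left side is zero. Thus (3.1) and (4.2) give, with probability at least $1-e^{-L}$,
$$
\sum_iw_iv(Z_i)\le\tau+\|(v-\tau)_+\|_n\le\tfrac12N(h)+2H\eta.
$$

Now let $X=\bar h(s')-2v(z)$. Then $|X|\le4H$, and $e^y\le1+2y$ on $[0,1]$ gives $E[e^{X/(4H)}\mid z]\le1$. Proposition 4.1 with $\kappa=1$ yields $\sum_iw_i\bar h(S_i')\le2\sum_iw_iv(Z_i)+cH\eta$. ∎

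**Lemma 4.** *For each sign, $\sum_iw_i\xi^\pm_{Q^*,i}\le c\ell$ with probability at least $1-Ke^{-L}$.*

*Proof.* Given $z$, the target $Y=R+\gamma\bar Q^*(S')$ lies in $[0,H]$ and has mean $Q^*(z)$. Let $\sigma^2$ be its variance. For $\xi=\xi^\pm_{Q^*}$, we have $E[\xi\mid z]=-\lambda\sigma^2$ and $|\xi|\le2|Y-Q^*(z)|\le2H$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
E[e^{\lambda\xi/4}\mid z]\le1-\frac{\lambda^2\sigma^2}{4}+\frac{4\lambda^2\sigma^2}{16}=1.
$$
Apply Proposition 4.1 with $B=2H$ and $\kappa=\ell/4$, and use $H\eta\,\ell^{-(2/p-1)_+}=\ell$. ∎

We now combine the lemmas. Let $f^\circ$ attain $\varepsilon_{\mathcal F}$, and put $h^\circ=|f^\circ-Q^*|$. For each pair, let $t^*$ attain $\Gamma(\varphi)$, and put $h^*=(\varphi-t^*)_+$. For every pair we impose:

- Lemma 2;
- Lemma 3 for $h^*$ and for $h^\circ$;
- Lemma 4 for both signs;
- inequality (4.2) for $h^\circ$ with $x=L$.

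The total failure probability is at most $9K|\mathcal F|^2e^{-L}=\delta$.

**The score of $f^\circ$ is small.** The Lipschitz property of $\psi_\pm$ gives $|\xi^\pm_{f^\circ}-\xi^\pm_{Q^*}|\le2h^\circ(z)+2\bar h^\circ(s')$. Hölder's inequality gives $\sum_iw_ih^\circ(Z_i)\le\|h^\circ\|_n$. Therefore
$$
\mathcal E(\hat f)\le\mathcal E(f^\circ)\le c(\ell+C^{1/p}\varepsilon_{\mathcal F}). \tag{4.3}
$$

**Candidates with small scores are close.** Let $y_f=r+\gamma\bar f(s')$. By convexity, $y_f^2\le H+\gamma\bar f(s')^2$, and likewise for $g$. Hence
$$
\psi_+(y_f)-\psi_-(y_g)\le\gamma\big[\psi_+(\bar f(s'))-\psi_-(\bar g(s'))\big]+2\lambda H\le\gamma\bar\varphi(s')+\ell.
$$
For the last step, evaluate $\varphi$ at an action maximizing $f(s',\cdot)$ and use the monotonicity of $\psi_-$. It follows that
$$
\xi_f^++\xi_g^-\ge\varphi(z)-\gamma\bar\varphi(s')-\ell.
$$
Since $\bar\varphi\le t^*+\bar h^*$, $t^*\ge0$ and $\sum_iw_i\le1$, Lemma 3 gives $\sum_iw_i\bar\varphi(S_i')\le\Gamma(\varphi)+cH\eta$. Together with Lemma 2, this yields
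$$
\mathcal E(f)+\mathcal E(g)\ge(1-\gamma)\Gamma(\varphi_{f,g})-c\ell. \tag{4.4}
$$
By (4.3) and (4.4), both $\Gamma(\varphi_{\hat f,f^\circ})$ and $\Gamma(\varphi_{f^\circ,\hat f})$ are at most $cH(\ell+C^{1/p}\varepsilon_{\mathcal F})$.

**From values to the policy.** Lemma 1 applies to every $\nu\in\mathcal M$, and $b\ge6$. So $E^\pi[\bar h(S_t)]\le N(h)$ for all $\pi$, $t$ and $h\ge0$. In particular,
$$
E^\pi\big[\max_a(f-g)(S_t,a)\big]\le t^*+N(h^*)=\Gamma(\varphi_{f,g}).
$$
Because $\hat\pi$ is greedy for $\hat f$, the performance difference identity gives
$$
\begin{aligned}
J^*-J(\hat\pi)&=\sum_{t\ge0}\gamma^tE^{\hat\pi}\big[\bar Q^*(S_t)-Q^*(S_t,A_t)\big]\\
&\le\sum_{t\ge0}\gamma^tE^{\hat\pi}\Big[\max_a(Q^*-\hat f)(S_t,a)+\max_a(\hat f-Q^*)(S_t,a)\Big]\\
&\le H\big[\Gamma(\varphi_{f^\circ,\hat f})+\Gamma(\varphi_{\hat f,f^\circ})+2N(h^\circ)\big]\\
&\le cH^2(\ell+C^{1/p}\varepsilon_{\mathcal F}).
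\end{aligned}
$$
Finally, $\ell=(H^pL/k)^{1/\max\{p,2\}}$ and $k=n/(b^pC)$. ∎

## 5 Minimax Lower Bound

We next show that the sample complexity in Theorem 1 is optimal up to a constant depending on $(p,q)$.

**Theorem 2.** *Let $C_0=28^{1/(1/p-1/q)}$, $C\ge2C_0$, $\gamma\ge1/2$, $M\ge2$, $\delta\le1/16$ and $0<\varepsilon\le H/1000$. Consider a learner that knows $\mathbb Z$, $\mu$, $d_0$ and $\mathcal F$, receives $n$ i.i.d. transitions, and returns a possibly randomized stationary policy. Suppose that this policy is $\varepsilon$-optimal with probability at least $1-\delta$ for every finite MDP satisfying Assumption 1 and every class with $Q^*\in\mathcal F$ and $|\mathcal F|\le M$. Then*
$$
n\ge\frac{C}{C_0}\,H^p\Big(\frac{H^2}{2000\,\varepsilon}\Big)^{\max\{p,2\}}\log\frac M\delta .
$$

*Proof.* Let $M'=\lfloor M/2\rfloor$ and $\mathbb A=\{\pm1\}$. Choose
$$
(\omega,\alpha)=\begin{cases}(1/H,\ 1000\varepsilon/H^2),&p\le2,\\ (2000\varepsilon/H^3,\ 1/2),&p>2.\end{cases}
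$$
In both cases $\omega\le1/H$, $\alpha\le1/2$ and $\omega\alpha H^3=1000\varepsilon$. Put
$$
\Delta=\frac{\gamma^2\omega\alpha H^2}{2(1+\gamma\omega H)},\qquad \beta=\frac{\gamma\Delta}8,\qquad W=\frac{H+\Delta}2,\qquad r_0=\frac WH-\beta.
$$
Then $\omega\alpha H^2/16\le\Delta\le1/2$. Consequently $r_0\pm2\beta\in[0,1]$ and $H\beta/3\ge1000\varepsilon/768>\varepsilon$.

**The instances.** An instance is indexed by $\theta\in\{\pm1\}$, $j\le M'$ and $\tau\in\{\pm1\}^T$, where $T$ will tend to infinity. Its states are as follows.

- Three absorbing states $\top,\bot,\circ$, with rewards $1,0,0$.
- For each $\sigma\in\{\pm1\}$, a copy $Y_\sigma$ of $\{\pm1\}^{M'}$, with reward $1/2$. From $y\in Y_\sigma$, action $a$ leads to $\top$ with probability $(1+\mathbf 1\{\sigma=\theta\}\alpha ay_j)/2$, and otherwise to $\bot$.
- For each $\sigma$, a state $x_\sigma$ with reward $1/2$. It moves to a uniform point of $Y_\sigma$ with probability $\omega$, and otherwise stays put.
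- A set $U=\{1,\dots,T\}\times\{\pm1\}$, with hidden half $U_+=\{(i,\tau_i):i\le T\}$.

On $U_+$, action $a$ yields a $\mathrm{Bernoulli}(r_0+a\theta\beta)$ reward and leads to a uniform point of $U_+$. On $U\setminus U_+$, a fair coin is tossed. On heads, the reward is $\mathrm{Bernoulli}(r_0-2a\theta\beta)$ and the next state is uniform on $U_+$. On tails, the reward is $\mathrm{Bernoulli}(r_0)$ and the next state is $x_a$. The initial law is uniform on $U$.

**Realizability.** Substitution in the Bellman equation gives $Q^*=H$ at $\top$, $Q^*=0$ at $\bot$ and $\circ$, and
$$
Q^*(y,a)=\frac H2+\mathbf 1\{\sigma=\theta\}\frac{\gamma\alpha H}2ay_j\quad(y\in Y_\sigma),\qquad
Q^*(x_\sigma,a)=W+\frac{\sigma\theta\Delta}2,
$$
$$
Q^*(s,a)=r_0+a\theta\beta+\gamma W\quad(s\in U).
$$
The last expression has maximum $W$ over $a$. It is also correct off $U_+$, where the backup equals $r_0-a\theta\beta+\gamma W+\gamma a\theta\Delta/4$. So $Q^*$ depends only on $(\theta,j)$, and a class of $2M'\le M$ functions contains it in every instance.

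**Coverage.** Let $\nu_0$ give mass $1/7$ to each of $U,x_{+1},x_{-1},\top$, mass $\omega^p/7$ to each $Y_\sigma$, and the remaining mass to $\bot$. It is uniform within these sets and over actions. Let $\nu_1$ be uniform on $\{\circ\}\times\mathbb A$, and define $\mu$ by
$$
C\mu=C_0\nu_0+(C-C_0)\nu_1.
$$
On a set of states of mass $m_0$ on which $\nu_0$ is uniform, the average of $\bar h$ is at most $(2/m_0)^{1/p}\|h\|_{L^p(\nu_0)}$. The set $U_+$ has mass $1/14$, and $Y_\sigma$ is entered with probability $\omega$. It follows that $P\bar h\le28\|h\|_{L^p(\nu_l)}$ on the support of $\nu_l$, for $l=0,1$, and that $d_0[\bar h]\le28\|h\|_{L^p(\nu_0)}$.

Each of the two blocks has $C\mu$-mass at least $C_0$, and $28C_0^{1/q-1/p}=1$. Thus $\|P\bar h\|_{L^q(C\mu)}\le\|h\|_{L^p(C\mu)}$ holds on each block. It holds globally because $\|\cdot\|_{\ell^q}\le\|\cdot\|_{\ell^p}$. The condition on $d_0$ follows from $C_0^{1/p}\ge28$.

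**Reduction to testing.** Draw $\tau$ uniformly. Let $\mathbb Q_{\theta,j}$ be the law of one transition, modified on $U$ as follows. The reward is $\mathrm{Bernoulli}(r_0)$. Independently of the reward, the next state is uniform on $U$ with probability $3/4$ and equals $x_a$ otherwise.

Generate the data using $2n$ independent uniform indices in $\{1,\dots,T\}$, one for each current or next state that falls in $U$. The indices are distinct except with probability at most $2n^2/T$. When they are distinct, their signs $\tau_i$ are independent and uniform. Since
$$
\tfrac12(r_0+a\theta\beta)+\tfrac14(r_0-2a\theta\beta)=\tfrac34r_0,
$$
the law of the data is within $2n^2/T$ of $\mathbb Q_{\theta,j}^{\otimes n}$ in total variation.

Let $\pi$ be the learner's output. Let $e_+$ and $e$ be the averages of $\pi(-\theta|s)$ over $U_+$ and $U$, respectively. The signs at unused indices are independent of $\pi$, so $E|e_+-e|\le2n/T+T^{-1/2}$. With probability $1/2$ the process starts in $U_+$, and it is then uniform on $U_+$ at all times. The wrong action has gap $2\beta$, so
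$$
J^*-J(\pi)\ge H\beta e_+.
$$
Let $\hat\theta$ be the action with the larger average probability under $\pi$ on $U$, with ties broken arbitrarily. If $\hat\theta\ne\theta$, then $e\ge1/2$. If $\pi$ is $\varepsilon$-optimal, then $e_+<1/3$. Hence, for all $(\theta,j)$,
$$
\mathbb Q_{\theta,j}^{\otimes n}(\hat\theta\ne\theta)\le\delta+o(1)\qquad(T\to\infty). \tag{5.1}
$$

**The testing bound.** Obtain $\mathbb Q_0$ from $\mathbb Q_{\theta,j}$ by making all transitions out of $Y_{\pm1}$ fair. This law does not depend on $(\theta,j)$. Choose $\theta$ so that the event $\mathcal B=\{\hat\theta\ne\theta\}$ has $\mathbb Q_0^{\otimes n}$-probability at least $1/2$.

Put $\chi=\alpha^2\omega^pC_0/(7C)$. The likelihood ratio $\Lambda_j=d\mathbb Q_{\theta,j}/d\mathbb Q_0$ equals $1\pm\alpha ay_j$ on transitions from $Y_\theta$, and $1$ elsewhere. Thus
$$
\mathbb Q_0[\Lambda_j\Lambda_l]=1+\chi\mathbf 1\{j=l\},\qquad \mathbb Q_0[1/\Lambda_j]\le1+2\chi.
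$$
Cauchy–Schwarz and the chi-square bound on total variation give, respectively,
$$
\mathbb Q_{\theta,j}^{\otimes n}(\mathcal B)\ge\tfrac14e^{-2n\chi},\qquad
\frac1{M'}\sum_j\mathbb Q_{\theta,j}^{\otimes n}(\mathcal B)\ge\tfrac12-\tfrac12\sqrt{e^{n\chi}/M'}.
$$
Combine these with (5.1) and let $T\to\infty$. As $\delta\le1/16$, the first inequality gives $\log(1/\delta)\le4n\chi$. The second gives $e^{n\chi}\ge M/4$, and so $\log M\le3n\chi$. Therefore $n\ge\log(M/\delta)/(7\chi)$. Substituting $\omega$ and $\alpha$ proves the theorem. ∎

## 6 Learning from a Single Trajectory

We now derive hypercontractive coverage from the structure of the dynamics. Let $P_0$ be a Markov kernel on $\mathbb S$ with invariant law $m$. In this section, $\|h\|_u=m[h^u]^{1/u}$ for every real $u\ne0$. This quantity is nondecreasing in $u$. For $u<1$, Hölder's inequality is reversed: $m[gh]\ge\|g\|_{u'}\|h\|_u$.

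**Assumption 2 (Perturbed hypercontractive chain).** There are $\rho\in(0,1)$ and $D\ge0$ with the following properties.

1. For bounded $h>0$ and nonzero $u,v$ with $v-1=(u-1)/\rho^2$, we have $\|P_0h\|_v\le\|h\|_u$ if $u>1$, and $\|P_0h\|_v\ge\|h\|_u$ if $u<1$.
2. For every $(s,a)$, the law $P(\cdot|s,a)$ has a density $\Lambda$ with respect to $P_0(\cdot|s)$, and $\int\Lambda^\alpha\,dP_0(\cdot|s)\le e^{\alpha^2D}$ whenever $|\alpha|\ge1$.

**Assumption 3 (Exploration).** We have $d_0=m$, and the trajectory starts from $m$. Given any history, each action has probability at least $\zeta>0$.

The learner does not know $P_0$, $m$ or the behavior policy. The behavior policy may be nonstationary and history-dependent.

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold and $Q^*\in\mathcal F$. For every $p\in(1,2)$, there are $q>p$ and $c_1,c_2<\infty$, depending only on $(p,\rho)$, with the following property. Round the functions in $\mathcal F$ down to multiples of $1/n$, and run Algorithm 1 with $C=(e^{1+D}/\zeta)^{c_1}$. With probability at least $1-\delta$,*
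$$
J^*-J(\hat\pi)\le c_2\sqrt{\frac{C\,H^{4+p}\log(2nH|\mathcal F|/\delta)}n}.
$$

To prove this, we construct a set of state densities that is preserved by the dynamics even after a bounded reweighting. This invariance replaces mixing in the proof of (2.1).

Put $\vartheta=2\rho^2/(1+\rho^2)<1$. If the current state has density $g$ with respect to $m$ and the action is chosen by any rule, let $g^+$ denote the density of the next state.

**Lemma 5.** *Let $\beta=1+\vartheta(\alpha-1)$. If $\alpha>1$, then for bounded $h\ge0$ on $\mathbb S$,*
$$
\big\|\max_aPh(\cdot,a)\big\|_{\beta'}\le e^{2\alpha D}\|h\|_{\alpha'},\qquad \|g^+\|_\alpha\le e^{2\alpha D}\|g\|_\beta. \tag{6.1}
$$
*If $\alpha<1/2$ and $\alpha\beta\ne0$, then $\|g^+\|_\alpha\ge e^{-2(1-\alpha)D}\|g\|_\beta$.*

*Proof.* Set $u=\alpha'$, $v=\beta'$ and $r=(1+u)/2>0$. Then $r'=2\alpha-1$ and $v/r-1=(u/r-1)/\rho^2$.

If $\alpha>1$, Hölder's inequality gives $Ph(s,a)\le e^{r'D}(P_0h^r(s))^{1/r}$. Assumption 2, applied to $h^r$ with exponents $u/r>1$ and $v/r$, proves the first part of (6.1). The second part follows by duality.

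If $\alpha<1/2$, then $r\in(0,1)$ and $r'<0$. The $r'$-norm of $\Lambda$ is at least its $(r'-1)$-norm, which is at least $e^{-2(1-\alpha)D}$. The reverse Hölder inequality gives
$$
Ph(s,a)\ge e^{-2(1-\alpha)D}(P_0h^r(s))^{1/r}.
$$
Since $u/r<1$, the reverse Hölder inequality and Assumption 2 yield
$$
m[g^+h]\ge e^{-2(1-\alpha)D}\|g\|_\beta\|h\|_u.
$$
Take $h=(g^++t)^{\alpha-1}$ with $t>0$. This gives the claimed lower bound for $\|g^++t\|_\alpha$. Let $t\downarrow0$. ∎

Let $A=(4D+2)/(1-\vartheta)$. Let $\mathcal G$ be the set of probability densities $g$ such that
$$
\log\|g\|_\alpha\le A\alpha\quad(\alpha\ge2),\qquad
\log\|g\|_\alpha\ge-8A(1-\alpha)\quad(\alpha<\tfrac12,\ \alpha\ne0). \tag{6.2}
$$

**Lemma 6.** *If $g\in\mathcal G$ and $\tilde g$ is a probability density with $e^{-1}g\le\tilde g\le eg$, then $\tilde g^+\in\mathcal G$.*

*Proof.* The function $F(\beta)=\log m[g^\beta]$ is convex, with $F(1)=0$ and $F(2)\le4A$. Hence $F(\beta)\le4A(\beta-1)\le A\beta^2$ on $[1,2]$, and $F(\beta)\ge-4A(1-\beta)$ on $[1/2,1]$. So the first bound in (6.2) holds for $g$ at all exponents at least $1$, and the second at all nonzero exponents below $1$.

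Let $\beta=1+\vartheta(\alpha-1)$. For $\alpha\ge2$, Lemma 5 gives
$$
\log\|\tilde g^+\|_\alpha\le2\alpha D+1+A\beta=A\alpha+2\alpha D+1-(4D+2)(\alpha-1)\le A\alpha.
$$
For $\alpha<1/2$ with $\alpha\beta\ne0$, it gives
$$
\log\|\tilde g^+\|_\alpha\ge-(1-\alpha)(2D+2+8A\vartheta)\ge-8A(1-\alpha).
$$
If $\beta=0$, approach $\alpha$ from below and use the monotonicity of the norms. ∎

*Proof of Theorem 3.* Let $\mathcal M$ consist of the laws $g(s)m(ds)\pi(a|s)$ with $g\in\mathcal G$ and $\pi\ge\zeta$.

**$\mathcal M$ is a sampling family.** Fix $h:\mathbb Z\to[0,1]$ and a sign $\sigma$. Let $\mathbb P_i$ be the law of the trajectory reweighted by $\exp(\sigma\sum_{j<i}h(Z_j))$ and normalized. Let $\nu_i$ be the law of $Z_i$ under $\mathbb P_i$. Then
$$
E\exp\Big(\sigma\sum_{i\le n}h(Z_i)\Big)=\prod_{i\le n}\nu_i[e^{\sigma h}]. \tag{6.3}
$$
We claim that every $\nu_i$ lies in $\mathcal M$. The reweighting depends only on the past, so each action has conditional probability at least $\zeta$ under $\nu_i$. The state density of $\nu_1$ is $1\in\mathcal G$. Passing from $\mathbb P_i$ to $\mathbb P_{i+1}$ changes the density of $S_i$ by a factor in $[e^{-1},e]$, and it preserves the transition law from $Z_i$. Lemma 6 therefore proves the claim by induction.

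The product in (6.3) is thus at most $\exp(2n\sup_{\mathcal M}\nu[h])$ for $\sigma=1$, and at most $\exp(-\frac n2\inf_{\mathcal M}\nu[h])$ for $\sigma=-1$. Markov's inequality gives (2.1).

**$\mathcal M$ is hypercontractive.** For $t\ge2$, put
$$
u=\frac{pt}{t+1},\qquad v=1+\frac{u-1}\vartheta,\qquad q=\frac{v(t-1)}t.
$$
Choose $t$, depending only on $(p,\rho)$, so large that $u>1$ and $q>p$. Let $\nu,\tilde\nu\in\mathcal M$ have state densities $g,\tilde g$. Hölder's inequality and (6.1) give
$$
\|P\bar h\|_{L^q(\nu)}\le\|g\|_t^{1/q}\big\|\max_aP\bar h(\cdot,a)\big\|_v\le\|g\|_t^{1/q}e^{2u'D}\|\bar h\|_u,
$$
$$
d_0[\bar h]\le\|\bar h\|_u\le\|1/\tilde g\|_t^{1/p}\,m[\tilde g\bar h^p]^{1/p}\le\|1/\tilde g\|_t^{1/p}\zeta^{-1/p}\|h\|_{L^p(\tilde\nu)}.
$$
By (6.2), $\|g\|_t\le e^{At}$ and $\|1/\tilde g\|_t\le e^{8A(1+t)}$. Hence (2.2) holds with $C=(e^{1+D}/\zeta)^{c_1}$ for a suitable $c_1(p,\rho)$.

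Theorem 1 now applies to the rounded class, for which $\varepsilon_{\mathcal F}\le1/n$. If $n\ge C$, the misspecification term is absorbed by the first term. If $n<C$, the claimed bound is trivial. ∎

## 7 Examples

### Nonlinear Systems with Gaussian Noise

**Proposition 7.1.** *Let $\mathbb S=\mathbb R^d$ and $S'=\Phi(S,A)+N(0,I_d)$, where $\Phi$ is measurable. Suppose that some $\rho$-Lipschitz map $\Phi_0$, with $\rho\in(0,1)$, satisfies $|\Phi(s,a)-\Phi_0(s)|^2\le D$ for all $(s,a)$. Then Assumption 2 holds with $P_0(\cdot|s)=N(\Phi_0(s),I_d)$.*

The proof is in Appendix B. For these systems, the bound in Theorem 3 can depend on $d$ only through $\log|\mathcal F|$. No continuity is required of $\Phi$, the rewards, or the candidates. By comparison, when $\Phi_0(s)=\rho s$, no finite measure dominates all the transition laws. The pushforward coefficient is then infinite for every data distribution.

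**Remark.** Exponential dependence on $D$ is unavoidable with one trajectory. Take $d=1$, $\Phi_0=0$ and $\Phi(s,a)=\sqrt D\,\mathrm{sign}(s)$. On each half-line, let one of two actions, chosen at random, have reward one and the other reward zero. A class of four functions contains $Q^*$. If $n\le e^{D/2}/2$, then with probability at least $1/2$ the trajectory sees only one half-line. Any learner therefore loses at least $1/4$ with probability at least $1/4$. We do not claim that $c_1$ or the power of $H$ in Theorem 3 is optimal for this subclass.

### Interacting Restless Arms

Let $\mathbb S=\{\pm1\}^d$, and let $P_0$ flip each coordinate independently with probability $1/4$. The inequalities of Bonami (1970) and Borell (1982) are exactly the first part of Assumption 2, with $\rho=1/2$ and $m$ uniform.

Let action $a\in\{1,\dots,d\}$ replace the flip probability of coordinate $a$ by a number in $[1/8,7/8]$ that may depend arbitrarily on the whole state. Then $\Lambda\in[1/6,6]$, so we may take $D=\log6$. Under uniform exploration, $\zeta=1/d$, and Theorem 3 gives a sample complexity polynomial in $d$. For every data distribution, the pushforward coefficient is at least
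$$
\sum_{s'}\max_zP(s'|z)\ge\tfrac16(3/2)^d.
$$

## Appendix A. Proof of Proposition 4.1

By scaling, assume $B=1$. Write $w=w^{f,g}$ and $X_i=X(Z_i,R_i,S_i')$. Jensen's inequality gives $E[X\mid z]\le0$, and $E[e^{yX}\mid z]\le1$ for $0\le y\le\kappa$. Boundedness and Hoeffding's lemma give
$$
\log E[e^{yX}\mid z]\le\min\{y,y^2/2\}\qquad(y\ge0). \tag{A.1}
$$

**Case (i).** Put $\sigma=\kappa^{-(2/p-1)_+}$. We claim that $\log E[e^{yX}\mid z]\le(\sigma y)^{p'}$ for all $y\ge0$. If $p\ge2$, this follows from (A.1), because $1<p'\le2$. If $p<2$, only $y>\kappa$ needs checking, and there $y^2\le\kappa^{2-p'}y^{p'}=(\sigma y)^{p'}$.

Condition on $Z_1,\dots,Z_n$. The weights are then fixed, and the $X_i$ are independent. With $y=L^{1/p'}k^{1/p}/\sigma$, we obtain
$$
\log E\Big[\exp\Big(y\sum_iw_iX_i\Big)\ \Big|\ Z_1,\dots,Z_n\Big]\le(\sigma y)^{p'}\|w\|_{p'}^{p'}\le L.
$$
Hence $\sum_iw_iX_i\le2L/y=2\sigma\eta$ with probability at least $1-e^{-L}$.

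**Case (ii).** The function $\varphi=\varphi_{f,g}$ takes at most $(nH+1)^2$ values. For each value $t$, let $I_t=\{i:\varphi(Z_i)\ge t\}$. Membership of $i$ in $I_t$ is decided before $(R_i,S_i')$ is drawn. Iterated conditioning therefore shows that
$$
\exp\Big(\kappa\sum_{i\in I_t}X_i\Big)\quad\text{and}\quad\exp\Big(y\sum_{i\in I_t}X_i-\frac{y^2|I_t|}2\Big)
$$
have expectation at most one for each fixed $y\ge0$.

Apply Markov's inequality to the first variable, and to the second with $y=\sqrt{2L/j}$ for $j=1,\dots,n$. With probability at least $1-Ke^{-L}$, for every $t$,
$$
\sum_{i\in I_t}X_i\le\min\big\{L/\kappa,\sqrt{2L|I_t|}\big\}\le\sqrt{2L\min\{|I_t|,j_0\}},\qquad j_0:=\lceil L/\kappa^2\rceil.
$$
The weights are monotone in $\varphi(Z_i)$, so every nonempty set $\{i:w_i>x\}$ is one of the $I_t$. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the sorted weights. Integrating over $x\ge0$ and applying Hölder's inequality gives
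$$
\sum_iw_iX_i\le\sqrt{2L}\sum_{j\le\min\{j_0,n\}}w_{(j)}\big(\sqrt j-\sqrt{j-1}\big)
\le\sqrt{2L}\,k^{-1/p}\Big(\sum_{j\le j_0}j^{-p/2}\Big)^{1/p}.
$$
Since $p<2$ and $j_0\le2L/\kappa^2$, the right side is at most $c\eta\,\kappa^{1-2/p}$. ∎

## Appendix B. Proof of Proposition 7.1

For Gaussian shifts, $\int\Lambda^\alpha\,dP_0=\exp(\alpha(\alpha-1)|\Phi-\Phi_0|^2/2)$. This gives the second part of Assumption 2. We prove the first part by the differentiation argument of Gross (1975), run along the heat flow.

Say that a law $\nu$ satisfies $\mathrm{LSI}(a)$ if $\mathrm{Ent}_\nu(f^2)\le2a\,\nu[|\nabla f|^2]$ for all smooth bounded $f$ with bounded gradient. We use the following standard facts (Gross, 1975; Chafaï, 2004):

- $N(0,tI_d)$ satisfies $\mathrm{LSI}(t)$;
- a $\rho$-Lipschitz image multiplies the constant by $\rho^2$;
- constants add under convolution;
- the inequality passes to weak limits.

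The kernel $P_0$ contracts the Wasserstein distance. It therefore has an invariant law $m$, which is the limit of the chain started at a point. By the facts above, $m$ satisfies $\mathrm{LSI}(1/(1-\rho^2))$. Its image $\nu_0$ under $\Phi_0$ satisfies $\mathrm{LSI}(a)$ with $a=\rho^2/(1-\rho^2)$. The law $\nu_t=\nu_0*N(0,tI_d)$ satisfies $\mathrm{LSI}(a+t)$, and $\nu_1=m$.

Let $h$ be smooth, with bounded derivatives, and bounded between positive constants. For $t\in[0,1]$, put
$$
h_t=h*N(0,(1-t)I_d),\qquad r=r(t)=1+(u-1)\frac{a+1}{a+t},\qquad \Theta(t)=\frac1r\log\nu_t[h_t^r].
$$
Then $r(0)=v$ and $r(1)=u$. Thus $e^{\Theta(0)}=\|P_0h\|_v$ and $e^{\Theta(1)}=\|h\|_u$. Wherever $r\ne0$, the heat equation gives
$$
\Theta'(t)=\frac{r-1}{\nu_t[h_t^r]}\left(\frac12\nu_t\big[h_t^{r-2}|\nabla h_t|^2\big]-\frac{\mathrm{Ent}_{\nu_t}(h_t^r)}{(a+t)r^2}\right).
$$
The term in parentheses is nonnegative, by $\mathrm{LSI}(a+t)$ applied to $h_t^{r/2}$. The function $\Theta$ extends continuously through a zero of $r$. So $\Theta$ is nondecreasing if $u>1$ and nonincreasing if $u<1$, which gives both inequalities.

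For measurable $h$ bounded between positive constants, approximate $h$ in $L^1(m)$ by smooth functions with the same bounds, and use that $P_0$ contracts $L^1(m)$. For general bounded $h>0$, apply the result to $h+t$ and let $t\downarrow0$. ∎
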